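# Rademacher Observations, Large Margins, and the Price of a Fair Coin

Claude

*Autonomous unpublished manuscript*

## Abstract

A Rademacher observation (rado) is the sum of the label-signed observations over a hidden random subset of a training sample. Nock, Patrini and Friedman proposed to boost linear classifiers from a few rados in place of the examples. We determine, up to a constant factor in the exponent, how many rados *any* learner needs when the $m$ examples are separable with margin $\gamma$. For uniformly random rados and training error $\varepsilon$, the answer is $(1+m/K)^{\Theta(K)}$ with $K=\log(1/\varepsilon)/\gamma$. The lower bound holds in the plane. The upper bound does not depend on the dimension.

Part of this cost comes from the fairness of the coin that draws the subsets. If each rado is published with the size of its subset, the same formula holds with $K=\log(1/\varepsilon)/\sqrt\gamma$. At margin $1/m$, this takes the number of rados from $2^{\Theta(m)}$ to $2^{\Theta(\sqrt m\log m)}$. Biasing the coin also brings the square root, and we prove that no permutation-invariant way of drawing large subsets does better.

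## 1 Introduction

Nock, Patrini and Friedman [15] showed that the logistic loss of a linear classifier on $m$ examples is an increasing function of its exponential loss on the $2^m$ subset sums of the *edge vectors* (edge = observation × label). They called these sums rados, and argued that a small random set of rados can replace the examples. We study the limit of this programme:

> *When the examples are easy to classify, how many rados does it take to classify them?*

By "easy" we mean separable with margin $\gamma$. Given such examples, the Perceptron reaches zero error after $1/\gamma^2$ updates. In the plane, a margin also implies the weak learning assumption of boosting, with edge $\gamma/\sqrt2$.

The known guarantees leave the question open. The sampling bound of [15, Theorem 3] and its regularized version [14] contain a ratio $\varrho$ that can be exponential in $m$. The hardness results of [15] concern the reconstruction of examples, and we know of no published lower bound on the number of rados needed to learn. Work on sums of independent variables [4, 6, 7] learns their *law* in total variation, which does not determine a classifier.

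Our first contribution is a lower bound against all learners. For a fixed small margin, error $1/3$ requires $m^{\Omega(1/\gamma)}$ uniformly random rados. At margin $1/m$ it requires $2^{\Omega(m)}$. So no algorithm boosts from $\mathrm{poly}(m,1/\gamma)$ such rados.

Our second contribution is a matching algorithm, which uses the rados to reweight examples that it never sees.

Our third contribution concerns the *design* of rados, a problem raised in [15]. A uniformly random rado is symmetric about its mean, so it reveals the edges only through their sum and their even moments. This turns a gap $\gamma$ into a gap $\gamma^2$. Breaking the symmetry improves the exponent quadratically, and we show that permutation-invariant designs can gain no more.

Several ingredients come from earlier work. Dagan and Feldman [3] placed most of the mass at margin $\pm\gamma$ and matched moments with a little mass far away. They obtained a lower bound $\exp(\gamma^{-\Omega(1)})$ for non-interactive local privacy in high dimension; see also [13] for erased data. The duality between moment matching and polynomial approximation is standard [2], as is comparing sums of independent variables through power sums and Fourier transforms [5, 7]. Polynomial summaries of a sample appear in [9], and the square-root gain from one-sided approximation of halfspaces in [11]. Our setting adds two difficulties. Moments must be matched by $m$ points of *unit* weight, with $m$ as small as a constant times the degree. Moreover, rados are exact sums, so no noise hides their arithmetic structure.

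Section 2 states the main bounds. Section 3 builds the hard samples, Section 4 gives the algorithm, and Section 5 treats general designs. Proofs are collected in the Appendix.

## 2 Rados and margins

A sample is $\mathcal S=\{(x_i,y_i),i\in[m]\}$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in\{-1,1\}$. Its edges are $e_i=y_ix_i$, and its *mean operator* [16] is $\bar e=\frac1m\sum_ie_i$. It has *margin* $\gamma$ if some unit vector $w$ satisfies $w^\top e_i\ge\gamma$ for all $i$. The error of a classifier is the fraction of $\mathcal S$ that it mislabels. The letters $c,C$ denote positive absolute constants that may change from line to line.

The rado with signature $\sigma\in\{-1,1\}^m$ is
$$\boldsymbol\pi_I=\sum_{i\in I}e_i,\qquad I=\{i:\sigma_i=y_i\},$$
and $|I|$ is its *support*. As in [15], signatures are hidden from the learner.

**Definition 1.** Let $I$ be a uniformly random subset of $[m]$. A *plain* rado is $\boldsymbol\pi_I$. A *counted* rado is the pair $(\boldsymbol\pi_I,|I|)$. A learner is any randomized map from $n$ independent rados to a classifier, linear or not; it knows $m$ and $\gamma$. Let $\mathcal E(n)$ be the minimax expected error over samples of size $m$ and margin $\gamma$, in any dimension. Let $N(m,\gamma,\varepsilon)$ be the least $n$ with $\mathcal E(n)\le\varepsilon$.

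Put
$$\Lambda(m,K)=K\log(1+m/K).$$
This function is increasing and concave in $K$. It lies between $m\log2$ and $m$ when $K\ge m$.

**Theorem 2.** There are absolute constants $\gamma_0,m_0>0$ such that, for all $m\ge m_0$, $0<\gamma\le\gamma_0$ and $1/(3m)\le\varepsilon\le1/3$,
$$\log N^{\rm plain}=\Theta\!\left(\Lambda\Big(m,\frac{\log(1/\varepsilon)}{\gamma}\Big)\right),\qquad 
\log N^{\rm counted}=\Theta\!\left(\Lambda\Big(m,\frac{\log(1/\varepsilon)}{\sqrt\gamma}\Big)\right).$$
The implied constants are absolute. The lower bounds hold for $d=2$, even if the learner also receives the exact mean operator. The upper bounds are attained by linear classifiers.

(Proof: Subsection A.7.) For polynomial budgets we can describe the whole error curve, including errors close to $1/2$.

**Theorem 3.** Fix $a\ge3$ and $0<\gamma\le\gamma_0$. For all large enough $m$ and $n=\lfloor m^a\rfloor$,
$$\tfrac12e^{-Ca\gamma}\le\mathcal E^{\rm plain}(n)\le\tfrac12e^{-ca\gamma},\qquad
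\frac1{2\cosh(Ca\sqrt\gamma)}\le\mathcal E^{\rm counted}(n)\le\frac1{2\cosh(ca\sqrt\gamma)}.$$

(Proof: Subsection A.8.) For small margins, the best advantage over random guessing is therefore $\Theta(a\gamma)$ with plain rados and $\Theta(a^2\gamma)$ with counted ones. The mean operator alone gives advantage $\gamma/2$: compare $\bar e^\top x/\|\bar e\|$ with a uniform threshold in $[-1,1]$. In the worst case, any fixed polynomial number of rados improves on this single vector by only a constant factor.

Without a margin, a constant fraction of $2^m$ rados can be necessary. The following example shows the phenomenon in its simplest form.

**Lemma 4.** For $m\ge3$ there are two separable samples in the plane such that any learner reaching zero error on each with probability $2/3$ needs $n\ge2^m/6$ plain rados.

(Proof: Subsection A.10.)

## 3 Samples that rados cannot tell apart

We build two samples that disagree on the label of $t$ copies of the observation $(g,0)$, where $g=2\gamma$. Further edges, placed where both separators accept them, cancel the effect of this disagreement on the low moments that rados reveal. We first achieve the cancellation with real weights. Below, $\|\nu\|$ is the total variation norm of a signed measure.

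**Lemma 5.** Let $\gamma\le1/48$, $g=2\gamma$, and let $K\ge1$ be an integer. In each case below there is a signed measure $\nu$ with total mass $0$, at most $K+2$ atoms, and $\|\nu\|\le\Gamma$.

- *Plain case*, $\Gamma=CK\gamma\,e^{CK\gamma}$: the measure lives on $[g,1/4]$, $\int\zeta\,d\nu=g$, and $\int\zeta^jd\nu=0$ for even $j\le K$.
- *Counted case*, $\Gamma=CK^2\gamma\,e^{CK\sqrt\gamma}$: the measure lives on $[3g,1/4]$, and $\int\zeta^jd\nu=g^j$ for $1\le j\le K$.

(Proof: Subsection A.1.) We then pass to unit weights, keeping the moments exactly and paying only $O(K)$ extra points. This linear overhead lets Theorem 2 reach the exponential regime. The tool is Markov's solution of the moment problem for bounded densities [12].

**Lemma 6.** Let $\nu$ be a signed measure of total mass $0$ with $r$ atoms in a compact interval $J$. There are multisets $U,V\subset J$ with $|U|+|V|\le\|\nu\|+r+K+2$ such that every polynomial $P$ of degree at most $K$ satisfies
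$$\sum_{\zeta\in U}P(\zeta)-\sum_{\zeta\in V}P(\zeta)=\int P\,d\nu .$$

(Proof: Subsection A.2.) Matching moments is not yet enough, because a single exact subset sum of generic real vectors can identify its sample. We therefore move all edges to an exponentially fine grid and pad both samples with the same random grid points. The subset sums of the padding then act as noise.

**Theorem 7.** Take either case of Lemma 5. Let the integer $t\ge1$ and the reals $\kappa\in(0,1)$ and $\mu_0\le m/2$ satisfy
$$t+t\Gamma+2K+4\le(1-\kappa)m,\qquad\kappa\mu_0\ge C\log(1/\gamma).\tag{1}$$
There is a random pair of samples $\mathcal S^+,\mathcal S^-$ of size $m$ in $\mathbb R^2$ such that:

1. both have margin $\gamma$, and they have the same mean operator;
2. $\mathcal S^\pm$ contains $t$ copies of the example $((g,0),\pm1)$;
3. the total variation distance $\mathrm{TV}$ between the laws of one rado (plain or counted, according to the case) has expectation at most $B(m/2)$, where
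$$B(\mu)=C\mu^{5/2}\left[\Big(\frac{CK}{\kappa\mu}\Big)^{K/2}+e^{-c\kappa\mu_0}\right];$$
4. in the counted case, the distance for rados of any fixed support $j\in[\mu_0,m-\mu_0]$ has expectation at most $B(\min\{j,m-j\})$.

(Proof: Subsection A.3.) The label that a learner gives to $(g,0)$ is a test between the two samples, and the two error probabilities of this test sum to at least $1-n\,\mathrm{TV}$. Hence, on one of the two samples,
$$\mathbb E[\text{error}]\ \ge\ \frac t{2m}\,(1-n\,\mathrm{TV}).\tag{2}$$

## 4 Boosting the hidden examples

Boosting needs weighted averages of edges. For a polynomial weight $q$, put
$$G(\theta)=\frac1m\sum_iq(\theta^\top e_i)\,e_i,\qquad M_j(\theta)=\frac1m\sum_i(\theta^\top e_i)^je_i .$$
Suppose that each example enters $I$ independently with probability $p\le1/2$. Write
$$\varphi_p(z)=\log(1-p+pe^z),\qquad\varphi_p'(z)=\sum_{j\ge0}b_j(p)z^j .$$
By independence, for $z$ near $0$,
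$$R(z):=\frac{\mathbb E[\boldsymbol\pi\,e^{z\theta^\top\boldsymbol\pi}]}{\mathbb E[e^{z\theta^\top\boldsymbol\pi}]}=\sum_i\varphi_p'(z\theta^\top e_i)\,e_i=m\sum_{j\ge0}b_j(p)M_j(\theta)z^j.\tag{3}$$
For $p=1/2$ and $z=-1$, this is the gradient of the loss identity of [15]. We use (3) only near $z=0$, where the weights have moderate variance, and read off its Taylor coefficients.

**Lemma 8.** Let $\mu=pm\ge1$, $\|\theta\|\le1$, $K\ge1$ and $\eta,\beta\in(0,1)$. For any edges in the unit ball,
$$n=\big\lceil C^K(1+\mu/K)^K(\eta\beta)^{-2}\big\rceil$$
rados suffice to estimate all the vectors $(b_j(p)/p)\,M_j(\theta)$, $0\le j\le K$, within Euclidean distance $\eta$ with probability $1-\beta$. The computation takes $O(ndK^2)$ arithmetic operations.

(Proof: Subsection A.4.) For a fair coin, $b_j=0$ for every even $j\ge2$. Plain rados thus give access only to weights of the form "constant plus odd". Counted rados allow every polynomial. Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k\ge1$, and define
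$$\psi_b(u)=\frac{\mathsf T_k(1+2(b-u))-1}{2(b-u)},\qquad
q(z)=\begin{cases}\int_z^1\psi_{\gamma^2}(y^2)\,dy&\text{(plain)},\\ \psi_\gamma(z)&\text{(counted)}.\end{cases}$$
Put $f(z)=(z-\gamma)q(z)$ and $H=-f(0)$.

**Lemma 9.** The polynomial $q$ has degree at most $2k-1$, and its coefficients have absolute sum at most $Q=2\cdot18^k$. On $[-1,1]$,
$$q\ge0,\qquad f\le1,\qquad f(z)+f(-z)\le-2H,\qquad f(z)\le-H\ \text{ for }z\le0.$$
In the plain case, $q-q(0)$ is odd and $1+H\ge e^{ck\gamma}$. In the counted case, $1+H=\cosh^2(k\,\mathrm{arsinh}\sqrt\gamma)$.

(Proof: Subsection A.5.)

> **Algorithm 1** (boosting with polynomial weights)
>
> **Input:** a stream of rados, an integer $k\ge1$, and $\delta\in(0,1)$.
>
> **Step 1.** Set $\theta_1=0$, $T=\lceil(3(Q+1)/\delta)^2\rceil$ and $\lambda=1/((Q+1)\sqrt T)$.
>
> **Step 2.** For $r=1,\dots,T$:
>
> - **2.1.** From fresh rados, compute $\hat G_r$ within $\delta/3$ of $G(\theta_r)$, with failure probability at most $\delta/T$.
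> - **2.2.** Let $\theta_{r+1}$ be the projection of $\theta_r+\lambda\hat G_r$ onto the unit ball.
>
> **Return** $\theta=\theta_r$ for a uniformly random $r\in[T]$.

**Theorem 10.** In both the plain and the counted case, Algorithm 1 can be run with
$$n\le C^k(1+m/k)^{2k}\delta^{-10}$$
rados and $O(ndk^2)$ arithmetic operations. On every sample of margin $\gamma$:

1. the linear classifier $\mathrm{sign}(\theta^\top x)$ has expected error at most $\frac1{1+H}+2\delta$;
2. the classifier $\mathrm{sign}(f_o(\theta^\top x)-Z)$ has expected error at most $\frac1{2(1+H)}+2\delta$, where $f_o$ is the odd part of $f$ and $Z$ is uniform on $[-1-H,1+H]$.

(Proof: Subsection A.6.)

## 5 Rado design

Call a *design* any law for $I$ that is fixed in advance and invariant under permutations of $[m]$. Rados are drawn from it independently. The uniform rados and the fixed-support rados of [15] are examples. A design has *level* $s$ if $s\le|I|\le m-s$ always. Some such condition is needed for rados to hide anything, since a rado of support $1$ is an edge.

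**Theorem 11.** Let $m,\gamma,\varepsilon$ be as in Theorem 2 and put $K_*=\log(1/\varepsilon)/\sqrt\gamma$. Suppose that
$$\max\{K_*^2,\ C\log m\}\le s\le m/3.$$

1. Every design of level $s$ needs $s^{\Omega(K_*)}$ rados to reach expected error $\varepsilon$, even if the supports are published.
2. Some design of level $s$ needs only $s^{O(K_*)}$ rados, without publishing supports. It tosses one biased coin per example and conditions on $s\le|I|\le m-s$.

(Proof: Subsection A.9.) A design can also be worse than the uniform one. Support exactly $m/2$, one of the three fixed supports tested in [15], has a reflection ambiguity that is classical in the theory of multiset recovery [8, 17]. It makes learning impossible even at constant margin.

**Lemma 12.** Let $6$ divide $m$. There are two samples of margin $1/12$ in the plane such that any learner, given any number of rados of support $m/2$, has expected error at least $1/6$ on one of them.

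(Proof: Subsection A.10.)

## 6 Conclusion

For a fixed margin and error, rados can replace examples at a cost polynomial in $m$. The degree of this polynomial is $\Theta(\log(1/\varepsilon)/\gamma)$ for the rados of [15]. It drops to $\Theta(\log(1/\varepsilon)/\sqrt\gamma)$ once supports are published or the coin is suitably biased, and no design of level proportional to $m$ lowers it further.

These are worst-case statements, so they are consistent with the good accuracy reported in [15] on benchmark data. We have not determined the constants in the exponents. The lower bounds do not cover mechanisms that inspect the observations before choosing subsets, or that treat examples asymmetrically.

## Appendix — Proofs

We use three classical inequalities [1]. Let $P$ be a real polynomial of degree at most $K$, let $J$ be an interval, and write $\|P\|_J=\sup_J|P|$.

- *Markov:* $\|P'\|_J\le2K^2\|P\|_J/|J|$.
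- *Chebyshev:* $|P(x)|\le\mathsf T_K(|x|)\,\|P\|_{[-1,1]}$ for $|x|\ge1$.
- *Remez:* $\|P\|_J\le(4|J|/|E|)^K\|P\|_E$ for measurable $E\subseteq J$.

We also use one fact about $\varphi_p$. For $p\le1/2$ and complex $|z|\le1/2$, we have $|p(e^z-1)|\le0.65p$, and so $|\varphi_p(z)|\le p$. By Cauchy's estimate,
$$\text{the coefficient of }z^j\text{ in }\varphi_p\text{ has modulus at most }p\,2^j.\tag{4}$$

### A.1 Proof of Lemma 5

**Counted case.** For $\deg P\le K$, the inequalities of Markov and Chebyshev give
$$|P(g)-P(0)|\le8K^2g\,\|P\|_{[0,1/4]}\le8K^2g\,\mathsf T_K\!\Big(\frac{1+12g}{1-12g}\Big)\|P\|_{[3g,1/4]}\le\Gamma\,\|P\|_{[3g,1/4]}.$$
By the Hahn–Banach and Carathéodory theorems, the functional $P\mapsto P(g)-P(0)$ is represented by a measure on $[3g,1/4]$ with norm at most $\Gamma$ and at most $K+2$ atoms. This measure has the required moments.

**Plain case.** Let $L=8Kg$ and $\mathcal J=\{0,\frac12,1,2,\dots,K\}$. For $j\in\mathcal J$ put
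$$u_j=L^2+j^2,\qquad \omega_j=\prod_{l\in\mathcal J\setminus\{j\}}(j^2-l^2)^{-1}.$$
The $\omega_j$ are the weights of the divided difference at the nodes $u_j$. They annihilate every polynomial in $u$ of degree at most $K$.

We first bound their size. We have $|\omega_0|=4/K!^2$, and for integers $j\ge1$,
$$|\omega_j|=\frac2{(K-j)!\,(K+j)!\,(j^2-\frac14)}\le\frac2{K!^2(j^2-\frac14)}.$$
Since $\sum_{j\ge1}(j^2-\frac14)^{-1}=2$, the integer nodes contribute at most $8/K!^2$. All the weights sum to zero, so $\sum_{\mathcal J}|\omega_j|\le16/K!^2$.

Next we apply them to
$$\sqrt u=\frac2\pi\int_0^\infty\Big(1-\frac{y^2}{u+y^2}\Big)dy .$$
The divided difference of $1/(u+y^2)$ is $(-1)^{K+1}/\prod_j(u_j+y^2)$. With $r=\sqrt{L^2+y^2}\le L+y$, the product formula for $\sinh$ gives
$$\prod_{j\in\mathcal J}(u_j+y^2)\le r^2\big(r^2+\tfrac14\big)\,K!^2\,\frac{\sinh\pi r}{\pi r}\le K!^2e^{8r}.$$
Hence
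$$\Big|\sum_j\omega_j\sqrt{u_j}\Big|\ge\frac{2e^{-8L}}{\pi K!^2}\int_0^\infty y^2e^{-8y}dy=\frac{c\,e^{-8L}}{K!^2}.$$

Place weight $\omega_j$ at $\zeta_j=\sqrt{u_j}/(8K)\in[g,1/4]$, and rescale the weights so that $\int\zeta\,d\nu=g$. The even moments up to degree $K$ vanish, and $\|\nu\|\le CKg\,e^{64Kg}$. ∎

### A.2 Proof of Lemma 6

Let $F(z)=\nu((-\infty,z])$. This function vanishes outside $J$, and $\int P\,d\nu=-\int P'F$. Write $F=\lfloor F\rfloor+D$ with $0\le D<1$.

Consider the vectors $(\int_Jz^j\phi(z)\,dz)_{0\le j\le K}$ for measurable $\phi:J\to[0,1]$. They form a convex set, which is compact by weak-* compactness. Among the $\phi$ that share the moments of $D$ of degree at most $K-1$, choose $\phi^*$ with the largest moment of degree $K$.

The vector of $\phi^*$ lies on the boundary of the set. A supporting hyperplane gives a nonzero polynomial $P^*$ of degree at most $K$ such that $\phi^*$ maximizes $\int_J P^*\phi$ over all $\phi:J\to[0,1]$. Thus $\phi^*$ is almost everywhere the indicator of $J\cap\{P^*>0\}$. We may take it to be a step function with at most $K+2$ jumps.

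Now $F^*=\lfloor F\rfloor+\phi^*$ is an integer-valued step function that vanishes outside $J$. Its variation is at most $\|\nu\|+r+K+2$, and $\int P'F^*=\int P'F$ whenever $\deg P\le K$. Let $U$ and $V$ list its upward and downward jumps with multiplicity. ∎

### A.3 Proof of Theorem 7

**The core.** Apply Lemma 6 to $t\nu$, on the interval given by Lemma 5. Let $\ell(\zeta)=2\zeta$ in the plain case and $\ell(\zeta)=2(\zeta-g)$ in the counted case. The multiset $\mathcal G^+$ consists of:

- $t$ copies of $(g,0)$;
- the points $(-\zeta,\ell(\zeta))$ for $\zeta\in U$;
- the points $(\zeta,\ell(\zeta))$ for $\zeta\in V$.

By (1), it has at most $(1-\kappa)m$ points. Each point $(v_1,v_2)$ satisfies $v_1+v_2\ge g$ and has norm at most $\sqrt5/4$. Let $\mathcal G^-$ be the reflection of $\mathcal G^+$ under $v_1\mapsto-v_1$.

A monomial $v_1^\alpha v_2^\beta$ with $\alpha$ even has the same sum over both multisets. For $\alpha$ odd, with the convention $0^0=1$,
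$$\sum_{\mathcal G^\pm}v_1^\alpha v_2^\beta=\pm\,t\Big(g^\alpha0^\beta-\int\zeta^\alpha\ell(\zeta)^\beta d\nu\Big).$$
In the counted case this vanishes whenever $\alpha+\beta\le K$, because $\ell(g)=0$. In the plain case it vanishes when $\alpha+\beta$ is $1$ or is even and at most $K$. So $\mathcal G^+$ and $\mathcal G^-$ have equal moments in all these degrees.

**The samples.** Let $h>0$, to be chosen later, be such that $g/h$ is an integer at least $8$. Round each coordinate in $\mathcal G^+$ up or down to $h\mathbb Z$. The first coordinates sum to $0$, so we can round them in a way that keeps this sum. The point $(g,0)$ does not move. Round $\mathcal G^-$ by reflection.

Complete both multisets to size $m$ with the same $M\ge\kappa m$ padding points, drawn independently and uniformly from
$$h\mathbb Z^2\cap\big([-\tfrac18,\tfrac18]\times[\tfrac12,\tfrac34]\big).$$
The results are the edges of $\mathcal S^\pm$. The $t$ edges $(\pm g,0)$ come from the examples $((g,0),\pm1)$. Every other edge $e$ comes from $(e,+1)$ or $(-e,-1)$, as one prefers.

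All edges lie in the unit ball and satisfy $\pm v_1+v_2\ge g-2h\ge\sqrt2\gamma$. So $(\pm1,1)/\sqrt2$ gives margin $\gamma$. The two sums of edges are equal. This proves items 1 and 2.

**Fourier setup.** Let each example enter $I$ independently with probability $p\le1/2$, where $\mu=pm\ge\mu_0$. Write $\tilde v=(v,1)$. In the counted case, frequencies $\xi$ range over $[-\pi/h,\pi/h]^2\times[-\pi,\pi]$. In the plain case, $p=1/2$, $\xi_3=0$, and integrals are two-dimensional.

Let $\Delta$ be the difference between the two probability mass functions. Then $\hat\Delta=\Psi\cdot(\Phi^+-\Phi^-)$. Here $\Psi$ and $\Phi^\pm$ are the products of the factors $1-p+pe^{\mathrm i\xi^\top\tilde v}$ over the padding and over the rounded cores, respectively.

**The cores agree at low frequencies.** Let $\|\xi\|\le1/8$. Before rounding, the products over the cores are the exponentials of $\sum_{\mathcal G^\pm}\varphi_p(\mathrm i\xi^\top\tilde v)$. The Taylor terms of these two sums agree up to degree $K$. In the plain case this uses the fact that $\varphi_{1/2}(z)-z/2$ is even.

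By (4) and $|\xi^\top\tilde v|\le2\|\xi\|$, each remainder is at most $\mu(4\|\xi\|)^K$. The exponential is $1$-Lipschitz on the left half-plane, where both sums lie. Rounding changes each factor by at most $ph$, and all factors have modulus at most $1$. Therefore
$$|\Phi^+-\Phi^-|\le2\mu\big((4\|\xi\|)^K+h\big)\qquad\text{for }\|\xi\|\le1/8.\tag{5}$$

**The padding removes the other frequencies.** This step is a second-moment argument for random subset sums, in the spirit of [10]. We claim that a padding point $v$ satisfies
$$\mathbb E[1-\cos\xi^\top\tilde v]\ge c\min\{1,\|\xi\|^2\}.$$

Suppose first that $\|(\xi_1,\xi_2)\|\ge|\xi_3|/2$. The coordinates of $v$ are independent, and each is uniform on a progression of step $h$ with $r\ge1/(8h)$ terms. The claim then follows from the Dirichlet kernel bound
$$\Big|\frac1r\sum_{l=1}^re^{\mathrm il\vartheta}\Big|\le1-c\min\{1,r^2\vartheta^2\}\qquad(r\ge2,\ |\vartheta|\le\pi).$$
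Otherwise $|\xi^\top\tilde v|$ lies between $|\xi_3|/2$ and $3\pi/2$, and the claim holds for every $v$.

Since $|1-p+pe^{\mathrm i\vartheta}|^2=1-2p(1-p)(1-\cos\vartheta)$, independence gives
$$\mathbb E|\Psi(\xi)|^2\le\exp\big(-c\kappa\mu\min\{1,\|\xi\|^2\}\big).\tag{6}$$

On the ball $\|\xi\|\le1/8$, combine (5) and (6) with $\sup_{y\ge0}y^Ke^{-Ay}\le(K/A)^K$. Outside this ball, use (6), the bound $|\Phi^+-\Phi^-|\le2$, and the fact that the frequency domain has volume $O(h^{-2})$. We obtain
$$\mathbb E\|\hat\Delta\|_{L^2}\le C\mu\left[\Big(\frac{CK}{\kappa\mu}\Big)^{K/2}+h+h^{-1}e^{-c_1\kappa\mu}\right]$$
for an absolute $c_1>0$. By (1), we can choose an admissible $h$ within a factor $2$ of $e^{-c_1\kappa\mu_0/2}$. The last two terms are then $O(e^{-c_1\kappa\mu_0/2})$.

**Back to total variation.** Parseval's identity gives $\|\Delta\|_2\le h\|\hat\Delta\|_{L^2}$. For $p=1/2$, the function $\Delta$ is supported on $O(m^3/h^2)$ points. By Cauchy–Schwarz, $\mathrm{TV}\le Cm^{3/2}\|\hat\Delta\|_{L^2}$, which proves item 3.

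For a fixed support $j\le m/2$, take $p=j/m$ and condition on $|I|=j$. By Stirling's formula, this event has probability at least $c/\sqrt j$. On it, the rado takes $O(j^2/h^2)$ values. So the distance is at most $Cj^{3/2}\|\hat\Delta\|_{L^2}$. Finally, the two samples have the same sum of edges, so taking complements shows that supports $j$ and $m-j$ give the same distance. This proves item 4. ∎

### A.4 Proof of Lemma 8

Let $\hat R$ be the ratio in (3) with both expectations replaced by empirical means. Our estimates are its Taylor coefficients divided by $\mu$. They are computed by division of power series.

For the analysis, put $\bar{\boldsymbol\pi}=\boldsymbol\pi-\mathbb E\boldsymbol\pi$ and $Y=\theta^\top\bar{\boldsymbol\pi}$, and let
$$A(z)=\mathbb Ee^{zY},\qquad D(z)=\mathbb E[\bar{\boldsymbol\pi}e^{zY}],$$
with empirical versions $\hat A,\hat D$. Then $\hat R-R=\hat D/\hat A-D/A$.

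Let $\rho=\frac1{32}\sqrt{K/(K+\mu)}$. By (4),
$$|\log A(z)|\le8\mu|z|^2\le K/2\quad\text{for }|z|\le8\rho,$$
$$\|D(z)/A(z)\|\le\mu\sum_{j\ge2}j2^j\rho^{j-1}\le\mu\quad\text{for }|z|\le\rho .$$

Define
$$W=\sup_{|z|\le\rho}\big(\mu|\hat A-A|+\|\hat D-D\|\big),\qquad X=\mu+\|\bar{\boldsymbol\pi}\| .$$
Since $X\le2\mu+|I|$ and $\mu\ge1$, we have $\|X\|_{L^4}\le C\mu$. Expand in powers of $z$ and bound the deviation of each empirical mean by its second moment. Using $(\rho|Y|)^j/j!\le2^{-j}e^{2\rho|Y|}$,
$$\mathbb EW\le\frac2{\sqrt n}\sum_j\frac{\rho^j}{j!}\|XY^j\|_{L^2}\le\frac4{\sqrt n}\|X\|_{L^4}\big(A(8\rho)+A(-8\rho)\big)^{1/4}\le\frac{C\mu e^{K/8}}{\sqrt n}.$$

For the stated $n$, it follows that $W\le\frac12\mu\eta\rho^Ke^{-K/2}$ with probability $1-\beta$. On this event, $|\hat A|\ge\frac12e^{-K/2}$ throughout the disc $|z|\le\rho$, and there
$$\|\hat R-R\|=\frac{\|\hat D-D-(D/A)(\hat A-A)\|}{|\hat A|}\le\mu\eta\rho^K .$$
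By Cauchy's estimate, every coefficient of degree at most $K$ is within $\mu\eta$ of its value in (3). ∎

### A.5 Proof of Lemma 9

With $r=\sqrt{|u-b|}$,
$$\psi_b(u)=\begin{cases}r^{-2}\sinh^2(k\,\mathrm{arsinh}\,r)&u<b,\\ r^{-2}\sin^2(k\arcsin r)&b<u\le1.\end{cases}\tag{7}$$
Hence $q\ge0$ on $[-1,1]$. The coefficients of $\mathsf T_k$ have absolute sum at most $3^k$. Substituting $1+2y$, and then $y=b-u$, multiplies this bound by at most $3^k$ and $2^k$. Integration costs at most a factor $2$. This gives $Q$.

**Counted case.** Here $f(z)=(1-\mathsf T_k(x_0-2z))/2$ with $x_0=1+2\gamma$. This gives $f\le1$ and $f(z)\le f(0)$ for $z\le0$, while (7) gives the value of $H$. The derivative $\mathsf T_k'$ is at most $\mathsf T_k'(x_0)$ on $[-1,x_0]$ and at least $\mathsf T_k'(x_0)$ beyond $x_0$. So on $[-1,\infty)$, the polynomial $\mathsf T_k$ lies above its tangent at $x_0$. Therefore $f(z)+f(-z)\le2f(0)$.

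**Plain case.** The integrand is even and nonnegative, so $q-q(0)$ is odd and $q$ is nonincreasing on $[-1,1]$. Hence $f(z)\le-\gamma q(0)=-H$ for $z\le0$, and
$$f(z)+f(-z)=-2\gamma q(0)+z\,(q(z)-q(-z))\le-2H.$$
For $z>\gamma$, (7) gives $q(z)\le\int_z^\infty(y-\gamma)^{-2}dy=1/(z-\gamma)$. So $f\le1$.

Formula (7) also gives two lower bounds:
$$\psi_{\gamma^2}(y^2)\ge k^2/3\ \text{ on }[0,1/k],\qquad\psi_{\gamma^2}(y^2)\ge\gamma^{-2}\sinh^2(k\gamma/2)\ \text{ on }[0,\gamma/2].$$
Thus $H\ge\max\{k\gamma/3,\frac12\sinh^2(k\gamma/2)\}$, which implies $1+H\ge e^{ck\gamma}$. ∎

### A.6 Proof of Theorem 10

**Implementing Step 2.1.** Let $K=2k-1$. The expansion
$$\varphi'_{1/2}(z)=\frac12+\sum_{l\ge0}\frac{2z}{z^2+(2l+1)^2\pi^2}$$
shows that $|b_j(1/2)|\ge\pi^{-j-1}$ for $j=0$ and for odd $j$. In the plain case, $G$ combines only these $M_j$, with coefficients of absolute sum at most $Q$. So Lemma 8 with $\eta=\delta C^{-k}$ suffices.

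In the counted case, the learner holds plain rados of the vectors $(e_i,1)/\sqrt2$. Apply Lemma 8 to these vectors, in the odd degree $K$ and the directions $(\theta,\tau)/\sqrt2$ for $\tau=0,\frac1K,\dots,1$. Up to a known factor between $C^{-K}$ and $C^K$, this estimates $K+1$ values of the polynomial
$$\tau\mapsto\frac1m\sum_i(\theta^\top e_i+\tau)^Ke_i=\sum_{j=0}^K\binom Kj\tau^{K-j}M_j(\theta).$$
The coefficients of all the Lagrange basis polynomials for these nodes have total absolute sum at most
$$\sum_{l=0}^K\frac{(2K)^K}{l!\,(K-l)!}\le(4e)^K.$$
Interpolation therefore recovers every $M_j$ with a loss of $C^k$ in accuracy.

In both cases, one round uses at most $C^k(1+m/k)^{2k}T^2\delta^{-4}$ rados. Since $T\le C^k\delta^{-2}$, the bound on $n$ follows.

**Accuracy.** With probability at least $1-\delta$, all the estimates succeed. Assume that they do, so that $\|\hat G_r\|\le Q+1$. Let $w$ be a unit vector with margin $\gamma$. As in [18],
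$$\|\theta_{r+1}-w\|^2\le\|\theta_r-w\|^2-2\lambda(w-\theta_r)^\top\hat G_r+\lambda^2(Q+1)^2.$$
Summing over $r$ gives
$$\frac1T\sum_r(w-\theta_r)^\top G(\theta_r)\le\frac{Q+1}{\sqrt T}+\frac{2\delta}3\le\delta.$$
Because $q\ge0$ and $w^\top e_i\ge\gamma$, we also have $(w-\theta)^\top G(\theta)\ge-\frac1m\sum_if(\theta^\top e_i)$. So for uniformly random $r$ and $i$, the variable $z=\theta_r^\top e_i$ satisfies
$$\mathbb E[1-f(z)]\le1+\delta .$$

By Lemma 9, $1-f(z)\ge(1+H)\mathbf 1_{z\le0}$. Adding the failure probability $\delta$ gives item 1.

The second classifier errs on example $i$ only if $y_iZ\ge f_o(z)$. Lemma 9 gives $f_o(z)\ge f(z)+H$, so this event has probability at most $(1-f(z))/(2+2H)$. Item 2 follows. ∎

### A.7 Proof of Theorem 2

Let $K_*$ be the second argument of $\Lambda$ in the case at hand.

**Upper bound.** Suppose that $K_*\le m$. By Lemma 9, some $k=O(K_*)$ gives $1+H\ge2/\varepsilon$. Apply Theorem 10 with $\delta=\varepsilon/4$. The expected error is at most $\varepsilon$, and
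$$\log n=O\big(K_*+\Lambda(m,K_*)\big)=O(\Lambda(m,K_*)).$$

If $K_*>m$, draw $\lceil2^m\log(1/\varepsilon)\rceil=2^{O(m)}$ rados. Output any $\theta$ that has positive inner product with all the nonzero ones; the vector $w$ shows that one exists. Each edge appears as a rado with probability at least $1-\varepsilon$, so the expected error is at most $\varepsilon$.

**Lower bound.** We may assume $\gamma\ge m^{-2}$. Raising a smaller $\gamma$ to $m^{-2}$ can only decrease $N$, and it leaves $K_*\ge m$. For a small absolute constant $c_0$, set
$$K=\lfloor c_0\min\{K_*,m\}\rfloor,\qquad t=\lceil2.4\,\varepsilon m\rceil,\qquad\kappa=\tfrac1{10},\qquad\mu_0=m/2.$$
Given $c_0$, choose $\gamma_0$ and $m_0$ so that $K\ge40$.

We check (1). First, $t\le\min\{0.8m+1,\,6\varepsilon m\}$. In both cases, $\Gamma\le Cxe^{Cx}$ with $x=c_0\log(1/\varepsilon)$. For small $c_0$ this gives
$$t\Gamma\le6Cc_0\,m\sqrt\varepsilon\log(1/\varepsilon)\le6Cc_0m .$$
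So (1) holds when $c_0$ is small and $m_0$ is large.

For small $c_0$, the first term in the bracket of $B(m/2)$ is at most $e^{-\Lambda(m,K)/4}$. Moreover, $20\log m\le\Lambda(m,40)\le\Lambda(m,K)\le m$ for large $m$. Hence $B(m/2)\le Ce^{-c\Lambda(m,K)}$.

Fix a pair of samples with $\mathrm{TV}\le B(m/2)$. By (2), expected error at most $\varepsilon$ on both forces $n\,\mathrm{TV}\ge1/6$. So $\log N\ge c\Lambda(m,K)$. By concavity, and because $\Lambda\le m$, we have $\Lambda(m,K)\ge c\Lambda(m,K_*)$. ∎

### A.8 Proof of Theorem 3

**Upper bound.** Take $k=\lfloor(a-1)/2\rfloor\ge a/5$. Choose $\delta$, independent of $m$, so small that item 2 of Theorem 10 gives error at most $1/(2\sqrt{1+H})$. The algorithm then uses $O(m^{a-1})$ rados as $m\to\infty$. The values of $H$ in Lemma 9 give both upper bounds.

**Lower bound.** Take
$$K=\lceil2a\rceil+6,\qquad t=\Big\lfloor\frac m{1+3\Gamma}\Big\rfloor,\qquad\kappa=\frac\Gamma{1+3\Gamma},\qquad\mu_0=m/2 .$$
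Condition (1) holds for large $m$, and $B(m/2)=O(m^{(5-K)/2})=o(m^{-a})$. By (2), the error is at least $1/(2(1+4\Gamma))$ for large $m$. Finally, $1+4\Gamma$ is at most $e^{Ca\gamma}$ in the plain case, and at most $\cosh(Ca\sqrt\gamma)$ in the counted case. ∎

### A.9 Proof of Theorem 11

**Item 1.** Use the counted case of Theorem 7, with $K,t,\kappa$ as in Subsection A.7 and $\mu_0=s$. The second condition in (1) holds because $\gamma\ge K_*^{-2}\ge1/s$ and $s$ is large.

For $s\le\mu\le m/2$, we have $40\le K\le c_0\sqrt\mu$. Together with $s\ge C\log m$ and $K_*\log s\le s$, this gives
$$B(\mu)\le C\mu^{5/2-K/4}+Cm^{5/2}e^{-cs}\le s^{-cK_*}.$$

A design is a mixture of fixed-support designs. When supports are published, its total variation distance is the corresponding average of the fixed-support distances. By item 4 of Theorem 7, some pair of samples therefore has $\mathrm{TV}\le s^{-cK_*}$. As before, (2) forces $n\,\mathrm{TV}\ge1/6$.

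**Item 2.** Use the counted-case weight $q$, with $k=O(K_*)$ such that $1+H\ge4/\varepsilon$, and take $\delta=\varepsilon/8$ and $K=2k-1$. We choose a bias for which none of $b_0,\dots,b_K$ is too small.

From $\varphi_p''=\varphi_p'(1-\varphi_p')$, induction shows that $P_j(p)=j!\,b_j(p)/p$ is a polynomial of degree $j$ with $P_j(0)=1$. Let $J=[0,1.5s/m]$. For $1\le j\le K$, the Remez inequality shows that the set where $|P_j|<(24K)^{-j}$ covers at most a fraction $1/(6K)$ of $J$.

The interval $[1.2s/m,1.5s/m]$ is a fifth of $J$, so it contains a point $p\le1/2$ outside all these sets. For this $p$,
$$|b_j(p)|/p\ge(24K^2)^{-K}\qquad(0\le j\le K).$$
Lemma 8 now estimates every $M_j$ without supports, with $\mu\le1.5s$. By the analysis of Subsection A.6, Algorithm 1 reaches expected error $\varepsilon/2$ from
$$n\le k^{O(k)}(1+s)^{2k}\varepsilon^{-10}=s^{O(K_*)}$$
rados.

By Chernoff's bound, each support falls outside $[s,m-s]$ with probability at most $2e^{-cs}$. Conditioning thus changes the joint law of the rados by at most $2ne^{-cs}$ in total variation. This is at most $\varepsilon/2$, because $\log(n/\varepsilon)=O(\sqrt s\log s)$ and $s$ is large. ∎

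### A.10 Proofs of Lemmas 4 and 12

**Lemma 4.** Up to a common scaling, let $\mathcal S^\pm$ have the edges
$$(\pm1,0),\qquad(\mp1,1),\qquad(0,2^j)\ \text{ for }0\le j\le m-3.$$
The first edge comes from the example $((1,0),\pm1)$. The vector $(\pm1,2)$ separates $\mathcal S^\pm$.

A plain rado has the form $(\pm(\beta_1-\beta_2),\,\beta_2+W)$, where $\beta_1,\beta_2$ are fair bits and $W$ is independent and uniform on $\{0,\dots,2^{m-2}-1\}$. The first coordinate has the same law under both samples. When it is $0$, the conditional laws of the second coordinate agree. Otherwise they are the laws of $W$ and $W+1$. Hence $\mathrm{TV}=2^{1-m}$. Labelling $(1,0)$ correctly with probability $2/3$ on each sample requires $n\,\mathrm{TV}\ge1/3$. ∎

**Lemma 12.** Let $\mathcal S^\pm$ have $m/3$ copies of each of the edges
$$\tfrac18(\pm1,0),\qquad\tfrac18(\pm1,6),\qquad\tfrac18(\mp2,3).$$
The first comes from the example $(\frac18(1,0),\pm1)$. The vector $(\pm1,1)/\sqrt2$ gives margin $1/(8\sqrt2)>1/12$. Both mean operators equal $\bar e=(0,3/8)$, and the map $e\mapsto2\bar e-e$ carries one multiset of edges to the other. For $|I|=m/2$,
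$$\sum_{i\in I}(2\bar e-e_i)=\sum_{i\notin I}e_i .$$
So the two rado laws coincide, and (2) applies with $t=m/3$ and $\mathrm{TV}=0$. ∎
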